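\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\CO}{\mathcal{C}_\Omega}
\newcommand{\PO}{\mathcal{P}_\Omega}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{An Elementary Proof of Perfect Reconstruction for Multi-Channel Time Encoding of Bandlimited Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time encoding machine represents a signal by the instants at which a biased integral of it reaches a threshold. Adam, Scholefield and Vetterli showed that $M$ identical machines with distinct integrator states allow iterative reconstruction of a finite-energy bandlimited signal, bounded in amplitude below the bias, at $M$ times the bandwidth guaranteed for one machine. Their proof relies on Jaffard's density criterion for frames and on the convergence theory of projections onto convex sets.

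In this paper, we prove their theorem without either result and without complex analysis. A signal that the measurements cannot detect must vanish between any two successive spikes. We move these zeros outward onto a uniform grid, which cannot increase the distant samples, and Parseval's identity then forces the signal to be zero.

The proof also removes an integrability hypothesis and frees the bandwidth condition from the amplitude bound. As in the original theorem, the spike times are noiseless and are observed over all time.
\end{abstract}

\section{Introduction}

A classical sampler reads amplitudes at prescribed instants. A time encoding machine (TEM) lets the signal choose the instants: it integrates its input plus a bias $b$, with integrator constant $\kappa$, and fires whenever the result has risen from $-\delta$ to $\delta$. Lazar and T\'oth~\cite{LT} showed that timings of this kind determine a bandlimited input if they are close enough together.

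Adam, Scholefield and Vetterli~\cite[Theorem~1]{ASV} extended this to $M$ machines that differ only by unknown, pairwise nonzero shifts of their integrators. They consider an input $x\in L^2(\mathbb{R})$ with spectrum in $[-\Omega,\Omega]$, such that $|x(t)|\le c<b$ and $\int_{-\infty}^t x(u)\,du$ exists. They prove that their iterative decoder converges to $x$ if
\begin{equation}\label{eq:old}
\Omega<\frac{M\pi(b-c)}{2\kappa\delta}.
\end{equation}

In this paper, we give a short, self-contained proof of this theorem, for the same machines and the same decoder. We keep the assumption $|x(t)|\le c<b$, but do not need the integral from $-\infty$ to exist, and we replace~\eqref{eq:old} by the weaker condition
\begin{equation}\label{eq:new}
\Omega<\frac{M\pi b}{2\kappa\delta}.
\end{equation}

There are three steps. The decoding error converges to a signal whose integral over every inter-spike interval of every machine is zero (Lemma~\ref{lem:conv}). Such a signal has a zero between any two successive spikes of the merged output (Lemma~\ref{lem:zeros}). A bandlimited signal with that many zeros vanishes (Lemma~\ref{lem:move}). The difficulty lies in the last step, which we reduce to the inequality
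\begin{equation}\label{eq:key}
|1-s|\le|1-as|\qquad(s\in\mathbb{R},\ |s|\ge1,\ a\ge1).
\end{equation}
For $s\ge1$ this reads $s-1\le as-1$, and for $s\le-1$ it reads $1+|s|\le1+a|s|$.

\section{Background and Motivation}

\subsection{Previous Work on Convergence and Uniqueness}

The proof in~\cite{ASV} has two parts. For convergence, the authors check that their constraint sets are convex and their operators firmly nonexpansive, and then appeal to the theory of projections onto convex sets (POCS)~\cite{BB}. For uniqueness, they pass to primitives, check that the merged spike times are relatively separated and dense enough, and apply Jaffard's criterion for frames~\cite{Jaffard}. We keep this division, as well as their idea of merging the spike trains.

Thao and Rzepka~\cite{TR}, and later Thao, Rzepka and Mi\'skowicz~\cite{TRM}, describe POCS decoding through orthogonal projections and a self-adjoint error operator. We adopt that description. It gives perfect reconstruction whenever the samples determine the input, but leaves uniqueness to be proved separately.

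Uniqueness needs less than a frame theorem. It is classical that the zeros of a nonzero bandlimited signal cannot have a density above the Nyquist rate~\cite{PW,Levinson}. The usual proof extends the signal to an entire function, bounds its growth, and counts its zeros with Jensen's formula; see~\cite{Young,Poltoratski}. Thus the statement of Lemma~\ref{lem:move} is not new.

\subsection{Foundations for the Present Proof}

The proof of Lemma~\ref{lem:conv} is the standard argument for powers of a self-adjoint contraction, familiar in connection with von Neumann's alternating projection theorem~\cite{vN}.

The proof of Lemma~\ref{lem:move} draws on two known ideas. The first is to displace zeros by means of rational factors and compare the resulting functions, as is done in the study of complete systems of exponentials~\cite{Levinson,Redheffer,Young}. The second is that any one sample of an oversampled signal is determined by the others~\cite{Marks}. Our contribution is to join these through~\eqref{eq:key}, a combination that we have not seen elsewhere.

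As a result, the proof uses only finite products of real factors and the elementary Fourier facts in Appendix~\ref{app:prev}. It needs no density theorem, separation estimate, complex function theory or convex analysis.

\section{Single-Channel TEM}

\subsection{Signals and Encoder}

All signals are real, and $\norm{\cdot}$ is the norm of $L^2(\mathbb{R})$. We write $\CO$ for the closed subspace of \emph{$2\Omega$-bandlimited} signals, namely the continuous functions
\begin{equation}\label{eq:fourier}
y(t)=\frac1{2\pi}\int_{-\Omega}^{\Omega}Y(\omega)e^{j\omega t}\,d\omega,
\end{equation}
where $Y\in L^2(\mathbb{R})$ vanishes outside $[-\Omega,\Omega]$. Throughout, $\kappa,\delta>0$, and the input $x\in\CO$ satisfies $|x(t)|\le c<b$. Put
\[
\phi(t)=\int_0^t\bigl(x(u)+b\bigr)\,du.
\]
Since $\phi'\ge b-c>0$, this is an increasing bijection of $\mathbb{R}$.

\begin{definition}
A \emph{TEM} with parameters $\kappa,\delta,b$ has an integrator state $v(t)\in[-\delta,\delta)$ that grows at rate $(x(t)+b)/\kappa$ and returns to $-\delta$ on reaching $\delta$. The return instants $t_k$, $k\in\mathbb{Z}$, listed in increasing order, are its \emph{spike times}.
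\end{definition}

Equivalently, the machine spikes exactly when
\begin{equation}\label{eq:levels}
\phi(t)\in\kappa\bigl(\delta-v(0)\bigr)+2\kappa\delta\,\mathbb{Z}.
\end{equation}
The spike times therefore reveal the integrals
\begin{equation}\label{eq:data}
\int_{t_k}^{t_{k+1}}x(u)\,du=2\kappa\delta-b(t_{k+1}-t_k).
\end{equation}

\subsection{Two Orthogonal Projections}

The decoder is built from two operators. The first is the ideal low-pass filter $\PO$, that is, convolution with $\sin(\Omega t)/(\pi t)$. It is the orthogonal projection onto $\CO$. The second replaces a signal by its mean on each inter-spike interval:
\begin{equation}\label{eq:B}
\cB y=\sum_{k\in\mathbb{Z}}\frac{\int_{t_k}^{t_{k+1}}y(u)\,du}{t_{k+1}-t_k}\,\mathbf{1}_{[t_k,t_{k+1})}.
\end{equation}
The indicator functions in this sum are mutually orthogonal, and~\eqref{eq:B} is the orthogonal projection onto their closed span.

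\section{M-Channel TEM}

\subsection{M-Channel Encoder and Decoder}

\begin{definition}\label{def:M}
An \emph{$M$-channel TEM with nonzero shifts} consists of machines $\mathrm{A}_1,\dots,\mathrm{A}_M$ with the same input and the same parameters $\kappa,\delta,b$, whose states $v_1(0),\dots,v_M(0)$ are pairwise distinct.\footnote{This is the sense in which the shifts are nonzero in~\cite{ASV}, where the spikes of different machines are strictly interleaved; see (18)--(19) there. Section~\ref{sec:sharp} shows that a duplicated machine cannot be counted twice.}
\end{definition}

Let $\tilde t_k$, $k\in\mathbb{Z}$, be the spike times of all the machines, in increasing order. The $M$ progressions~\eqref{eq:levels} are disjoint and have the same step, so they interleave. Hence $\tilde t_k$ and $\tilde t_{k+M}$ are consecutive spikes of one machine, and
\begin{equation}\label{eq:step}
\phi(\tilde t_{k+M})=\phi(\tilde t_k)+2\kappa\delta.
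\end{equation}
In particular, $\phi(\tilde t_k)=2\kappa\delta k/M+O(1)$. The Cauchy--Schwarz inequality gives $|\phi(t)-bt|\le\norm{x}\sqrt{|t|}$, so $\phi(t)/t\to b$ as $|t|\to\infty$. Therefore
\begin{equation}\label{eq:rate}
\lim_{|k|\to\infty}\frac{\tilde t_k}{k}=\frac{2\kappa\delta}{Mb}.
\end{equation}
Condition~\eqref{eq:new} says that this mean spacing is less than $\pi/\Omega$.

Let $\cB_i$ be the projection~\eqref{eq:B} for machine $\mathrm{A}_i$, and put $\cR=\frac1M\sum_{i=1}^M\PO\cB_i$. The decoder of~\cite[(22)--(25)]{ASV} is
\begin{equation}\label{eq:decoder}
x_0=\cR x,\qquad x_{\ell+1}=x_\ell+\cR(x-x_\ell).
\end{equation}
By~\eqref{eq:data}, it can be run without knowing the shifts.

\subsection{Convergence of the Reconstruction}

Keep the spike times of $x$ fixed, and call $y\in\CO$ \emph{invisible} if $\cB_iy=0$ for all $i$. In other words,
\begin{equation}\label{eq:invisible}
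\int_{\tilde t_k}^{\tilde t_{k+M}}y(u)\,du=0\qquad\text{for all }k\in\mathbb{Z}.
\end{equation}

\begin{lemma}\label{lem:conv}
The error $x-x_\ell$ converges in $L^2(\mathbb{R})$ to an invisible signal.
\end{lemma}

\begin{proof}
On $\CO$, the operator
\[
\cS=\cI-\cR=\frac1M\sum_{i=1}^M\PO(\cI-\cB_i)\PO
\]
is self-adjoint, and
\begin{equation}\label{eq:contract}
\norm{\cS y}\le\frac1M\sum_{i=1}^M\norm{y-\cB_iy}\le\norm{y}.
\end{equation}
By Pythagoras' theorem, $\norm{\cS y}=\norm{y}$ forces $y$ to be invisible.

Put $r_n=\cS^nx$, so that $x-x_\ell=r_{\ell+1}$. By~\eqref{eq:contract}, $\norm{r_n}$ decreases to some $d\ge0$. By self-adjointness,
\[
\norm{r_{2m}-r_{2n}}^2=\norm{r_{2m}}^2+\norm{r_{2n}}^2-2\norm{r_{m+n}}^2\to0
\]
as $m,n\to\infty$. So $r_{2n}$ tends to some $r\in\CO$, and $r_{2n+1}\to\cS r$. Both limits have norm $d$, so $r$ is invisible. Then $\cS r=r$, and the whole sequence tends to $r$.
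\end{proof}

\subsection{Uniqueness of the Reconstruction}

It remains to show that, under~\eqref{eq:new}, every invisible signal is zero. We first locate its zeros.

\begin{lemma}\label{lem:zeros}
An invisible signal $y$ has a zero $\lambda_k$ in each open interval $(\tilde t_k,\tilde t_{k+1})$.
\end{lemma}

\begin{proof}
Let $q_k=\int_{\tilde t_k}^{\tilde t_{k+1}}y(u)\,du$. Subtracting two consecutive instances of~\eqref{eq:invisible} gives $q_{k+M}=q_k$. By~\eqref{eq:step}, each interval has length at most $2\kappa\delta/(b-c)$, so the Cauchy--Schwarz inequality gives $\sum_kq_k^2\le2\kappa\delta\norm{y}^2/(b-c)$. A periodic square-summable sequence is zero. Thus the real continuous function $y$ has integral zero on each interval, and vanishes somewhere inside it.
\end{proof}

We now move these zeros onto a uniform grid.

\begin{lemma}\label{lem:move}
Let $y\in\CO$ vanish at distinct real points $\lambda_k$, $k\in\mathbb{Z}$. If $\lambda_k/k\to h$ as $|k|\to\infty$, with $0<h<\pi/\Omega$, then $y=0$.
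\end{lemma}

\begin{proof}
Suppose $y\ne0$. Choose the unit of time strictly between $h$ and $\pi/\Omega$, so that now $h<1$ and $\Omega<\pi$. Choose the origin so that $y(0)\ne0$ and no $\lambda_k$ is an integer. This is possible because the first condition holds on an interval and the second excludes only countably many origins. Fix $K\ge1$ such that $k/\lambda_k\ge1$ for $|k|>K$.

For $N\ge K$, define
\[
y_N(t)=y(t)\prod_{0<|k|\le N}\frac{1-t/k}{1-t/\lambda_k}.
\]
By partial fractions, $y_N$ is a linear combination of $y$ and the quotients $y(t)/(t-\lambda_k)$. Dividing out a zero preserves the band (Lemma~\ref{lem:divide} in Appendix~\ref{app:prev}), so $y_N\in\CO$. At the integers $m$, we have
\begin{align*}
y_N(0)&=y(0),\\
y_N(m)&=0&&\text{for }0<|m|\le N,\\
|y_N(m)|&\le|y_K(m)|&&\text{for }|m|>N.
\end{align*}
The last line holds because each factor with $K<|k|\le N$ has modulus at most one, by~\eqref{eq:key} with $s=m/k$ and $a=k/\lambda_k$.

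By~\eqref{eq:fourier}, the samples $y_N(m)$ are the Fourier coefficients of the spectrum $Y_N$ on $[-\pi,\pi]$. Since $Y_N(\omega)=0$ for $\Omega<|\omega|\le\pi$, Parseval's identity gives
\begin{align*}
\Bigl(1-\frac\Omega\pi\Bigr)y(0)^2
&\le\frac1{2\pi}\int_{-\pi}^{\pi}|Y_N(\omega)-y(0)|^2\,d\omega\\
&=\sum_{m\ne0}y_N(m)^2\le\sum_{|m|>N}y_K(m)^2.
\end{align*}
The samples of the fixed signal $y_K$ are square-summable, again by Parseval's identity. The right-hand side therefore tends to zero as $N\to\infty$, which contradicts $y(0)\ne0$.
\end{proof}

Together, the three lemmas give the theorem.

\begin{thm}\label{thm:main}
Let $x\in L^2(\mathbb{R})$ be real and $2\Omega$-bandlimited, with $|x(t)|\le c<b$. Let $x$ be encoded by an $M$-channel TEM with parameters $\kappa,\delta,b$ and nonzero shifts (Definition~\ref{def:M}). If
\[
\Omega<\frac{M\pi b}{2\kappa\delta},
\]
and in particular if~\eqref{eq:old} holds, then the iterates $x_\ell$ of~\eqref{eq:decoder} converge to $x$ in $L^2(\mathbb{R})$ and uniformly on $\mathbb{R}$.
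\end{thm}

\begin{proof}
By Lemma~\ref{lem:conv}, $x-x_\ell$ converges to an invisible signal $r$. By Lemma~\ref{lem:zeros} and~\eqref{eq:rate}, $r$ has distinct zeros $\lambda_k$ with $\lambda_k/k\to2\kappa\delta/(Mb)<\pi/\Omega$. By Lemma~\ref{lem:move}, $r=0$. The convergence is also uniform, since the Cauchy--Schwarz inequality in~\eqref{eq:fourier} gives $|y(t)|\le\sqrt{\Omega/\pi}\,\norm{y}$ for all $y\in\CO$.
\end{proof}

\subsection{Sharpness of the Bandwidth Condition}\label{sec:sharp}

The following example, which is not needed for the proof, shows that the constant in~\eqref{eq:new} cannot be increased. Put $T=2\kappa\delta/b$. With zero input, machine $\mathrm{A}_i$ spikes on a set $\tau_i+T\mathbb{Z}$. Suppose that $0<c<b$ and $\eta=\Omega-M\pi/T>0$, and let
\[
F(t)=\varepsilon\,\frac{1-\cos\eta t}{t}\prod_{i=1}^M\sin\frac{\pi(t-\tau_i)}{T}.
\]
Then $x=F'$ is a nonzero element of $\CO$, and $|x(t)|\le c$ for small $\varepsilon>0$. For this input, $\phi(t)=bt+F(t)$ agrees with $bt$ on every set $\tau_i+T\mathbb{Z}$. So $x$ produces the same spikes as the zero input, and $x_\ell=0$ for all $\ell$.

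If only $M'<M$ of the integrator states are distinct, the repeated factors can be dropped, and the example applies with $M'$ in place of $M$.

\section{Conclusion}

We have derived the reconstruction theorem of~\cite{ASV} from orthogonal projections, Parseval's identity and inequality~\eqref{eq:key}. For finite-energy bandlimited inputs with $|x(t)|\le c<b$ and pairwise distinct integrator states, the decoder succeeds when $\Omega<M\pi b/(2\kappa\delta)$, and it can fail when $\Omega$ exceeds this value. We make no claim about the case of equality, the rate of convergence, or noisy spike times.

\appendices

\section{Previous Results}\label{app:prev}

Besides basic Hilbert space geometry, we use Plancherel's identity $\norm{Y}^2=2\pi\norm{y}^2$ and Parseval's identity: for $G\in L^2(-\pi,\pi)$,
\[
\sum_{m\in\mathbb{Z}}\Bigl|\frac1{2\pi}\int_{-\pi}^{\pi}G(\omega)e^{j\omega m}\,d\omega\Bigr|^2
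=\frac1{2\pi}\int_{-\pi}^{\pi}|G(\omega)|^2\,d\omega.
\]
We also use the following classical fact~\cite{Levinson,Young}, whose usual proof is recalled in Appendix~\ref{app:proof}.

\begin{lemma}\label{lem:divide}
If $y\in\CO$ and $y(\lambda)=0$ for a real $\lambda$, then $y(t)/(t-\lambda)$, extended by continuity, belongs to $\CO$.
\end{lemma}

\section{Proof of Lemma~\ref{lem:divide}}\label{app:proof}

\begin{proof}
After a translation, we may take $\lambda=0$. The function $Z(\omega)=\int_{-\Omega}^{\omega}Y(\nu)\,d\nu$ is bounded and absolutely continuous, with $Z(-\Omega)=0$ and $Z(\Omega)=2\pi y(0)=0$. Integrating~\eqref{eq:fourier} by parts gives
\[
\frac{y(t)}{t}=\frac1{2\pi}\int_{-\Omega}^{\Omega}\bigl(-jZ(\omega)\bigr)e^{j\omega t}\,d\omega,
\]
which is again of the form~\eqref{eq:fourier}.
\end{proof}

\end{document}
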